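# The Tradeoff Between Two Independent Encoders in $K$-Identification over Parallel Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K$-identification when a message and a list of $K$ candidates are held by two senders that share no randomness. For $n$ uses of two parallel discrete memoryless channels with capacities $C_1,C_2>0$, the largest number $M$ of messages satisfies
$$\log M\sim\frac{n^2C_1C_2}{(1-\lambda_1)K\log(1/\lambda_2)}.$$
Here, the probability $\lambda_1\in(0,1)$ of a missed identification is fixed, the probability $\lambda_2$ of a false one vanishes, $K\to\infty$, and $K\log(1/\lambda_2)=o(n)$. Testing the candidates one by one would put $\log(K/\lambda_2)$ in the denominator, and our codes remove this penalty. For noiseless channels and equal error probabilities at most $1/4$, we determine the tradeoff between the two codeword lengths up to absolute constants, provided that the first length exceeds a polylogarithmic threshold. In the same range, excluding missed identifications costs at most a factor $O(\log^*K)$.

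## I. Introduction

A receiver that only has to take a decision may need far less data than one that has to reproduce a message. Suppose that a sensor, Alice, observes a state $m$, and a controller, Bob, holds a list $S$ of $K$ critical states. A monitor hears from both and must decide whether $m\in S$. If the monitor knows $S$, this is identification (ID) [1] for $K=1$, and $K$-ID [2] in general.

Rosenberger, Boche, Cabrera, and Deppe [3] considered the case where both $m$ and $S$ must pass through a channel. They state that the two arguments can be compressed independently [3, Example 1], while their conclusion leaves the tradeoff between the two rates open. Read as a statement about codeword lengths, independence already fails for $K=1$. With $M$ messages, private randomness, constant error, and noiseless links of $a$ and $b$ bits, one needs $ab=\Omega(\log M)$ [4], [5], and this is attainable [6].

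For general $K$, the theorem of Babai and Kimmel [5] gives $ab=\Omega(K\log(M/K))$. The natural codes with error $\lambda$ test each candidate with error $\lambda/K$. Repeating the protocol of [6] then gives $ab=O(K\log M\log^2(K/\lambda))$. A bilinear test in the style of Freivalds [7], over a field of size about $K/\lambda$, saves one logarithm. We know of no better bounds. A Bloom filter [8] avoids the union bound if the receiver knows $m$. Once $m$ is compressed, however, most of its codewords may also be codewords of members of $S$.

We show that the union bound can still be avoided. Write $L=\log M$. For $\lambda\le1/4$ and $c\log^2(KL/\lambda)\le a\le L$, with an absolute constant $c$, the least length for Bob is
$$b=\Theta\big(KL\log(1/\lambda)/a+\log L\big).$$
It grows by at most a factor $O(\log^*K)$ if no identification may be missed (Theorem 2). Our main result, Theorem 3, gives the exact leading constant for parallel noisy channels in the regime described in the abstract. It allows $K$ to grow arbitrarily faster than $1/\lambda_2$.

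The converse (Section III-A) sharpens the sampling argument of Bottesch, Gavinsky, and Klauck [9]. The codes start from the expander coloring of Buhrman, Miltersen, Radhakrishnan, and Venkatesh [10], which we combine with a filter and with sampler-based amplification as in [11] (Section III-B). This suffices for equal error probabilities. The coloring errs in both directions, and one-sided error is known to be expensive in the one-probe model [10]; see [12] for a remedy using cached data.

The main new step (Section III-C) repairs missed identifications in $O(\log^*K)$ levels that share a single collision budget. It borrows the idea of cascading filters from [13] and that of tower-like growth from [14]. In Section III-D, we use it to delete the false identifications of a linear code at negligible cost.

## II. Definitions

Logarithms are binary, $[M]=\{1,\dots,M\}$, and $L=\log M\ge1$. The binary relative entropy is $d(\cdot\|\cdot)$. The number of logarithms needed to bring $x$ to at most $1$ is $\log^*x$.

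### A. Channels and codes

**Definition 1.** A *$K$-ID-code* with $M\ge K$ messages for parallel channels $\phi_1\otimes\phi_2$ consists of

- a stochastic encoder for Alice, which maps $m\in[M]$ to an input of $\phi_1$,
- a stochastic encoder for Bob, which maps $S\subseteq[M]$, $|S|=K$, to an input of $\phi_2$,
- a decoder, which maps the two channel outputs to $\{0,1\}$.

The encoders, the channels, and the decoder use independent randomness. The code has *errors* $(\lambda_1,\lambda_2)$ if the output is $0$ with probability at most $\lambda_1$ whenever $m\in S$, and $1$ with probability at most $\lambda_2$ whenever $m\notin S$. It has *lengths* $(a,b)$ if the channels are noiseless with at most $2^a$ and $2^b$ inputs.

We use two classical facts. For a discrete memoryless channel (DMC) of capacity $C>0$ and every $\delta>0$, there is an $E>0$ such that the following holds.

- **(F1)** For large $n$, some transmission code of length $n$ has rate at least $C-\delta$ and maximal error at most $2^{-nE}$ [15].
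- **(F2)** For every $n$, a code of length $n$ and rate at least $C+\delta$ recovers a uniform message with probability at most $2^{-nE}$ [16]. By averaging, this includes stochastic encoders and decoders.

### B. Schemes and their cost

It is convenient to let Bob draw a long random description and to shorten it afterwards.

**Definition 2.** A *scheme* is a noiseless code in which Bob's output has a distribution $\nu_S$ on a finite set of any size. It has *cost* $b$ if there is a distribution $\pi$, independent of $S$, with $\nu_S\le2^b\pi$ for all $S$.

An *$h$-filter* of a subset $P$ of a fixed finite universe is a random set that contains $P$, and contains each other element independently with probability $2^{-h}$.

*Remark 1.* Such random supersets were used in [17]. An $h$-filter of $P$ costs $h|P|$, where $\pi$ is the $h$-filter of the empty set. A uniform vector orthogonal to a subspace $V$ over $\mathbb F_q$ costs $\dim V\cdot\log q$, where $\pi$ is uniform. The costs of successive draws add up, and mixing does not increase the cost. Conditioning on an event of probability at least $1/2$ adds at most $1$.

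The next lemma is a variant of Newman's theorem [18].

**Lemma 1.** *Let $0<\gamma\le1/2$. A scheme with cost $b$ and errors $(\lambda_1,\lambda_2)$, in which Alice sends $a$ bits, yields a code with lengths $(a,\,b+O(\log(KL/\gamma)))$ and errors $(\lambda_1+4\gamma,\lambda_2+4\gamma)$. If $\lambda_1=0$, the first error remains $0$.*

*Proof.* Draw $y_1,\dots,y_B$ independently from $\pi$, where $B=\lceil 3\cdot2^b\gamma^{-2}\ln(4M^{K+1})\rceil$. Let $\theta=2^{-b}B$ and $w_S(y)=2^{-b}\nu_S(y)/\pi(y)\in[0,1]$. Let $e_{m,S}(y)$ be the error probability given Bob's output $y$, and let $\lambda\in\{\lambda_1,\lambda_2\}$ be the bound that applies to $(m,S)$. By Bernstein's inequality, each of
$$\sum_iw_S(y_i)\ge(1-\gamma)\theta,\qquad\sum_iw_S(y_i)e_{m,S}(y_i)\le(\lambda+\gamma)\theta$$
fails with probability at most $e^{-\gamma^2\theta/3}\le1/(4M^{K+1})$. Fix a sample for which both hold for all $(m,S)$.

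Bob sends an index $i$ with probability proportional to $w_S(y_i)$. The error is at most $(\lambda+\gamma)/(1-\gamma)\le\lambda+4\gamma$. He only uses outputs in the support of $\nu_S$, so a zero error is preserved. ∎

## III. Codes for $K$-Identification

### A. Converse

**Theorem 1.** *Consider a $K$-ID-code with errors $(\lambda_1,\lambda_2)$, and let $M'=\lfloor M/K\rfloor$.*

*a) If it has lengths $(a,b)$, with $a,\lambda_2>0$ and $\lambda_1+2\lambda_2<1$, then*
$$ab\ge K\,d(1-\lambda_1\|2\lambda_2)\log(\lambda_2M').$$

*b) Suppose it is a code for $W_1^n\otimes W_2^n$, where $W_i$ is a DMC of capacity $C_i>0$. Let $\delta>0$, and let $E$ be as in (F2) for $W_1$. If $\lambda_1+\lambda_2+2^{-nE}<1$, then*
$$\log M'\le n(C_1+\delta)\Big(1+\frac{nC_2}{K\,d(1-\lambda_1\|\lambda_2+2^{-nE})}\Big).$$

*Proof.* In case b), put $b=nC_2$. Take $K$ disjoint blocks of $M'$ messages, and form $S$ by drawing one message from each, uniformly and independently. Let $Y$ be the output of Bob's channel. Since $I(S;Y)\le b$ and the draws are independent, the message $m$ of some fixed block satisfies $I(m;Y)\le b/K$.

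Let $X_1,\dots,X_\tau$ be the outputs of independent runs of Alice's encoder and channel on $m$. Suppose that $m$ can be guessed from $X_1,\dots,X_{\tau-1}$ with probability at most $p$, where $\lambda_1+\lambda_2+p<1$.

Fix $j\le\tau$ and let $H=(X_1,\dots,X_{j-1})$. Using fresh randomness, draw $\tilde m$ from the posterior of $m$ given $H$, and let $\tilde X$ be Alice's channel output for $\tilde m$. Then $(H,\tilde X,Y)$ has the law $P_HP_{X_j|H}P_{Y|H}$.

The decoder accepts $(X_j,Y)$ with probability at least $1-\lambda_1$. It accepts $(\tilde X,Y)$ with probability at most $\lambda_2+p$, because $\tilde m\ne m$ implies $\tilde m\notin S$. By data processing, $I(X_j;Y|H)\ge d(1-\lambda_1\|\lambda_2+p)$. Summing over $j$ gives
$$\tau\,d(1-\lambda_1\|\lambda_2+p)\le I(X_1,\dots,X_\tau;Y)\le I(m;Y)\le b/K.\tag{1}$$

For a), we may assume $\lambda_2M'>1$. Take $\tau=1+\lfloor\log(\lambda_2M')/a\rfloor$. Then $2^{(\tau-1)a}/M'\le\lambda_2$, so (1) holds with $p=\lambda_2$.

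For b), take $\tau=\lfloor\log M'/(n(C_1+\delta))\rfloor$. If $\tau=0$, the claim is immediate. Otherwise, (F2) for length $\tau n$ shows that (1) holds with $p=2^{-nE}$. ∎

### B. Separating a list from its complement

Fix integers $K,t\ge1$ and $h\ge4$, and a number $\mu\in[0,1/2]$. Put
$$D=\min\{K,1/\mu\},\qquad g=\max\{h,\lceil\log D\rceil\},$$
where $1/0=\infty$. Let $g_1=h$ and $g_{j+1}=\min\{2^{g_j},g\}$, and let $J$ be the first index with $g_J=g$. Then
$$J\le1+\log^*D,\qquad\text{and }J=1\text{ if }\mu\ge2^{-h}.\tag{2}$$
Finally, let $k_j=4g_j$, $N_j=t2^{k_j}$, and $\beta=2^{-24}$. The sequence $g_j$ at least doubles in every step except possibly the last, so $\sum_jk_j\le12g$.

*Level* $j\in[J]$ is an array of *cells* with $t$ rows and $k_j$ columns. A *path* selects one cell from each column.

**Lemma 2.** *Level $j$ has a sequence of $N_j$ paths with the following property. For every set $B$ of at most $\beta k_jt$ cells, at most $16|B|/k_j\le t$ of the paths have $k_j/4$ or more cells in $B$.*

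*Proof.* Omit the index $j$, and choose the paths independently and uniformly. The empty set needs no argument. Let $|B|=w\ge1$ and $\rho=w/(kt)\le\beta$. With $i=\lceil k/4\rceil$, a path has at least $i$ cells in $B$ with probability at most $(k\rho)^i/i!\le(4e\rho)^{k/4}$.

Let $y=\lfloor16w/k\rfloor+1>16\rho t$. The probability that some set of size $w$ has $y$ such paths is at most
$$\Big(\frac e\rho\Big)^w\Big(\frac{eN}y\Big)^y(4e\rho)^{ky/4}\le\Big[\Big(\frac e\rho\Big)^{1/16}\cdot2\rho^{-1/16}\cdot(4e\rho)^{1/4}\Big]^{ky}\le(4\rho^{1/8})^{ky}\le2^{-16w},$$
where we used $k\ge16$. The sum over $w\ge1$ is less than $1$. ∎

We give each message a *symbol* of $\sigma_j$ bits in every cell of level $j$, where
$$\sigma_j=\Big\lceil\frac\Lambda{k_j}+\log(2KN_0)\Big\rceil,\qquad\Lambda=\frac{4(L+3)}{\beta t},\qquad N_0=t\sum_jk_j.$$
For $m\in T\subseteq[M]$, let $B_j(m,T)$ be the set of cells of level $j$ in which $m$ has the same symbol as some other member of $T$. The next lemma bounds the collisions of all levels together.

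**Lemma 3.** *The symbols can be chosen such that, whenever $|T|\le2K$,*
$$\sum_{m\in T}\sum_{j=1}^J\frac{|B_j(m,T)|}{k_j}\le\frac{\beta t|T|}2.\tag{3}$$

*Proof.* Choose all symbols independently and uniformly, and reveal those of $T$ one at a time. A symbol of level $j$ repeats an earlier one in the same cell with conditional probability at most $2K2^{-\sigma_j}\le2^{-\Lambda/k_j}/N_0$. Let $R$ count the repeats, with weight $1/k_j$ at level $j$. Then
$$\mathbb E\,2^{\Lambda R}\le(1+1/N_0)^{N_0|T|}\le e^{|T|}.$$
The left side of (3) is at most $2R$. By Markov's inequality, (3) fails with probability at most $(e/(8M))^{|T|}$. The sum over all nonempty $T$ is at most $\sum_{i\ge1}(e/8)^i<1$. ∎

Fix such paths and symbols. An *entry* of $m$ is a cell together with the symbol of $m$ in it. Let $\Gamma_j(m)$ be the set of entries of $m$ at level $j$, and let $\Gamma_j(T)=\bigcup_{m\in T}\Gamma_j(m)$. For an index $\omega\in[N_j]$, the *word* $x_j(m,\omega)$ consists of $\omega$ and the symbols of $m$ along the $\omega$-th path. It thus specifies $k_j$ entries.

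Part a) of the following lemma is the coloring argument of [10].

**Lemma 4.** *For every level $j$, the following holds.*

*a) If $|T|\le K$, there is a set $P\subseteq\Gamma_j(T)$ such that $|\Gamma_j(m)\setminus P|\le\beta k_jt$ for all $m\in T$, and $|\Gamma_j(m)\cap P|\le\beta k_jt$ for all $m\notin T$.*

*b) If $Q$ is a set of at most $tK$ words of level $j$, then at most $K4^{-g_j}$ messages have more than $2^{-h}N_j$ of their words in $Q$.*

*Proof.* a) Let $F(U)=\{m\notin U:|\Gamma_j(m)\cap\Gamma_j(U)|>\beta k_jt\}$. If $0<|U|\le K$, then $|F(U)|<|U|$. Otherwise, $U$ together with $|U|$ members of $F(U)$ would violate (3).

Put $T_{-1}=[M]\setminus T$, $T_0=T$, and $T_{i+1}=F(T_i)\cap T_{i-1}$. These sets are eventually empty, and $T_{i+2}\subseteq T_i$. Start with $P=\emptyset$. In step $i=0,1,\dots$, add $\Gamma_j(T_i)$ to $P$ if $i$ is even, and remove it if $i$ is odd.

Given $m$, let $i\ge-1$ be the last index with $m\in T_i$. It is even exactly if $m\in T$. After step $i$, or at the start if $i=-1$, all entries of $m$ are on the correct side of $P$. Later steps can move only entries of $\Gamma_j(T_{i+1})$ to the wrong side. Since $m\in T_i\setminus T_{i+2}$, we have $m\notin F(T_{i+1})$. As also $m\notin T_{i+1}$, at most $\beta k_jt$ entries of $m$ are affected.

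b) Let $U$ be any set of at most $2K$ such messages. By (3), at least half of its members have $|B_j(m,U)|\le\beta k_jt$. For each of these, Lemma 2 shows that all but at most $t$ of its words belong to no other member of $U$. Since $2^{-h}N_j\ge2t$,
$$tK\ge|Q|\ge\frac{|U|}2\cdot\frac{2^{-h}N_j}2.$$
Hence $|U|\le K2^{h+2-k_j}\le K4^{-g_j}$. This is less than $2K$, so it also bounds the total number of such messages. ∎

To *test for $T$ at level $j$*, take $P$ from Lemma 4a and draw a $12$-filter $\Phi$ of $P$. This costs at most $12k_jt|T|$. A word is *flagged* if more than half of its entries lie in $\Phi$.

Call a cell *wrong* for $m$ if the entry of $m$ there is outside $P$ although $m\in T$, or inside $P$ although $m\notin T$. Call $\omega$ *exceptional* for $m$ if its path has at least $k_j/4$ wrong cells. The test has two properties.

- **(P1)** A message with $w$ wrong cells has at most $16w/k_j\le t$ exceptional indices, by Lemmas 2 and 4a.
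- **(P2)** If $\omega$ is not exceptional for $m$, then $x_j(m,\omega)$ is always flagged if $m\in T$, and is flagged with probability at most $4^{-k_j}$ if $m\notin T$.

For the last bound, more than $k_j/4$ entries outside $P$ must lie in $\Phi$, which has probability at most $2^{k_j}2^{-12k_j/4}$.

### C. Repairing missed identifications

A test for $S$ misses at most $tK$ words of its members, and Bob can afford to declare these acceptable. The repair also admits some nonmembers, but few of them. He can therefore afford a much stronger test for those nonmembers, repair that test in turn, and continue.

**Lemma 5.** *There is a scheme for all lists of size at most $K$ with errors $(\mu,\,3\cdot2^{-h})$ and cost $52htK$, in which Alice sends*
$$O\big(JL/t+(h+\log(Kt))^2\big)$$
*bits. The implied constant is absolute.*

*Proof.* Alice sends one word $x_j(m,\omega_j)$ from each level, with independent uniform indices. This takes $\sum_j(\lceil\log N_j\rceil+k_j\sigma_j)$ bits. The stated bound follows from $\sum_jk_j\le12g$ and $g\le h+\log(2K)$.

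*Encoding and decoding.* Bob puts $Z_1=[M]\setminus S$ and does the following for $j=1,\dots,J$.

1. If $j=1$, he draws a test $\Phi_1$ for $S$ and calls the unflagged words *suspicious*.
2. If $j\ge2$, he draws a test $\Phi_j$ for $Z_j$ and calls the flagged words *suspicious*. He conditions this draw on the event that at most $2tK2^{-k_j}$ pairs $(m,\omega)$, with $m\in S$ and $\omega$ not exceptional for $m$, give a flagged word. By (P2) and Markov's inequality, this event has probability at least $1/2$.
3. He lets $Q_j$ be the set of suspicious level-$j$ words of members of $S$.
4. He lets $Z_{j+1}$ be the set of messages in $Z_j$ that have more than $2^{-h}N_j$ words in $Q_j$.

He then draws an $h$-filter $\Psi_j$ of each $Q_j$. If $D<K$, he instead uses $\Psi_J=\emptyset$ at the last level and sets $Z_{J+1}=\emptyset$. He sends all $\Phi_j$ and $\Psi_j$. The decoder outputs $0$ exactly if, at some level $j$, Alice's word is suspicious and lies outside $\Psi_j$.

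*Sizes.* We show inductively that
$$|Q_j|\le tK,\qquad|Z_{j+1}|\le K4^{-g_j}.\tag{4}$$
In particular, all tests are defined. The second bound follows from the first by Lemma 4b. For $j=1$, the first follows from (P1) and (P2).

For $j\ge2$, the set $P$ of the test is contained in $\Gamma_j(Z_j)\subseteq\Gamma_j(Z_2)$. Hence the wrong cells of any $m\in S$ lie in $B_j(m,S\cup Z_2)$, and
$$|Q_j|\le16\sum_{m\in S}\frac{|B_j(m,S\cup Z_2)|}{k_j}+2tK2^{-k_j}.$$
By (3) for $T=S\cup Z_2$, the right sides sum over all $j\ge2$ to at most $16\beta tK+2^{-14}tK\le tK$. This proves (4), and also $\sum_{j\ge1}|Q_j|\le2tK$.

*Cost.* The filter $\Phi_1$ costs at most $48htK$, and the $\Psi_j$ together cost at most $2htK$. By (4) and $g_j\le2^{g_{j-1}}$, the remaining filters cost at most
$$\sum_{j\ge2}\big(48g_jtK4^{-g_{j-1}}+1\big)\le48tK\sum_{j\ge2}2^{-g_{j-1}}+J-1\le7tK.$$
Since $h\ge4$, the total is at most $52htK$.

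*Missed identification.* A suspicious level-$j$ word of $m\in S$ lies in $Q_j$. If $D=K$, then $Q_j\subseteq\Psi_j$ for all $j$, so $m$ is never rejected. Otherwise, $D=1/\mu$, and only level $J$ can reject $m$. The conditioning at most doubles probabilities, so (P1) and (P2) bound the error by $2^{-k_J}+2\cdot4^{-k_J}\le2^{-g}\le\mu$.

*False identification.* Let $m\notin S$. Its word at level $1$ fails to be suspicious with probability at most $2^{-k_1}+4^{-k_1}$.

Now fix all $\Phi_j$, which determine all $Q_j$ and $Z_j$. The set $Z_{J+1}$ is empty, by (4) if $D=K$ and by definition otherwise. So $m\in Z_j\setminus Z_{j+1}$ for exactly one $j$. At that level, Alice's word lies in $\Psi_j$ with probability at most $2\cdot2^{-h}$: either $\Psi_j$ is empty by construction, or the word lies in each of $Q_j$ and $\Psi_j\setminus Q_j$ with probability at most $2^{-h}$. If $j\ge2$, it fails to be suspicious with probability at most $t/N_j\le2^{-k_1}$.

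If none of these events occurs, the decoder rejects. The error is thus at most $3\cdot2^{-k_1}+2\cdot2^{-h}\le3\cdot2^{-h}$. ∎

For given $M$, $K$, and $a$, let $b^*(\lambda_1,\lambda_2)$ be the least $b$ for which a $K$-ID-code with lengths $(a,b)$ and errors $(\lambda_1,\lambda_2)$ exists.

**Theorem 2.** *There is an absolute constant $c$ such that, for $0<\lambda\le1/4$ and $c\log^2(KL/\lambda)\le a\le L$,*
$$b^*(\lambda,\lambda)=\Theta\Big(\frac{KL\log(1/\lambda)}a+\log L\Big),\qquad b^*(0,\lambda)\le O(1+\log^*K)\,b^*(\lambda,\lambda).$$
*All implied constants are absolute.*

*Proof.* Apply Lemma 5 with $h=\lceil\log(1/\lambda)\rceil+3$, and with $\mu=2^{-h}$ or $\mu=0$. Take $t=\lceil c'JL/a\rceil$ for a large absolute constant $c'$. Then $t=O(JL/a)$, and Alice sends at most $a$ bits if $c$ is large enough. Lemma 1 with $\gamma=\lambda/8$ gives errors $(\lambda,\lambda)$ or $(0,\lambda)$, respectively, and
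$$b=O\big(JKL\log(1/\lambda)/a+\log L\big).$$
Here, the first term absorbs $\log(K/\lambda)$ because $a\le L$. By (2), $J=1$ in the first case and $J\le1+\log^*K$ in the second.

It remains to bound $b^*(\lambda,\lambda)$ from below. The assumptions imply $\log(\lambda\lfloor M/K\rfloor)\ge L/2$ and $d(1-\lambda\|2\lambda)=\Omega(\log(1/\lambda))$. Thus Theorem 1a gives the first term.

For the second, Bob's output distributions for distinct lists have $\ell_1$-distance at least $2(1-2\lambda)\ge1$. By comparing volumes, the $\ell_1$ unit ball in dimension at most $2^b$ holds at most $3^{2^b}$ such points. There are at least $M$ lists, so $b\ge\log L-1$. ∎

### D. The leading constant

Lemma 5 loses a large constant factor. To remove it, we give most of the work to a bilinear test of the kind in [7], with a single linear check for a whole group of candidates. For matrices $A_m\in\mathbb F_q^{r\times s}$, let
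$$V_m=\{(u,uA_m):u\in\mathbb F_q^r\},\qquad V_T=\sum_{m\in T}V_m.$$
A check that vanishes on $V_T$ also accepts every $m$ with $V_m\subseteq V_T$. A random code has few such messages.

**Lemma 6.** *Let $0<\eta\le1/4$, $q^{\eta rs}\ge2$, and $M\le q^{(1-2\eta)rs}$. There are matrices $A_1,\dots,A_M$ such that, for every nonempty $T$ with $(|T|-1)r\le\eta s$, fewer than $|T|/\eta$ messages $m\notin T$ satisfy $V_m\subseteq V_T$.*

*Proof.* Choose the matrices independently and uniformly, and condition on those of $T$. The space $V_T$ projects onto the first $r$ coordinates with a kernel of dimension at most $(|T|-1)r\le\eta s$. Hence $V_m\subseteq V_T$ leaves at most $q^{\eta s}$ choices for each row of $A_m$, and has probability at most $q^{-(1-\eta)rs}$.

The probability that this happens for $z=\lceil|T|/\eta\rceil$ messages outside $T$ is at most $(Mq^{-(1-\eta)rs})^z\le q^{-rs|T|}$. The sum over all $T$ is at most $\sum_{i\ge1}q^{-2\eta rsi}\le1/3$. ∎

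**Theorem 3.** *Let $W_1,W_2$ be DMCs with capacities $C_1,C_2>0$. Let $K$, $\lambda_1$, and $\lambda_2=2^{-\kappa}$ depend on $n$ such that*
$$K\to\infty,\qquad\kappa\to\infty,\qquad K\kappa=o(n),\qquad\lambda_1\to\epsilon\in[0,1),\qquad\lambda_1\ge2^{-\sqrt\kappa}.$$
*Then the largest number $M^*$ of messages in a $K$-ID-code for $W_1^n\otimes W_2^n$ with errors $(\lambda_1,\lambda_2)$ satisfies*
$$\log M^*=(1+o(1))\,\frac{n^2C_1C_2}{(1-\epsilon)K\log(1/\lambda_2)}.$$

*Proof.* Since $\kappa=o(n)$, for every fixed $E>0$,
$$d(1-\lambda_1\|\lambda_2+2^{-nE})\ge(1-\lambda_1)\log\frac1{\lambda_2+2^{-nE}}-1=(1-\epsilon+o(1))\kappa.$$
As $n/(K\kappa)\to\infty$, Theorem 1b with $\delta\to0$ gives the upper bound.

*Parameters.* For the lower bound, fix $\eta\in(0,1/4]$ and let $n$ be large. Implied constants may now depend on $\eta$, $\epsilon$, and the channels. Let $G=\lceil2C_2/(\eta C_1)\rceil$, and let $q$ be the least power of two with $q\ge12G/\lambda_2$, so that $\log q\sim\kappa$. Put
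$$K'=\lceil(1-(1-\eta)\lambda_1)K\rceil,\qquad r=\Big\lfloor\frac{(1-3\eta)nC_2}{K'\log q}\Big\rfloor,\qquad s=\Big\lfloor\frac{(1-3\eta)nC_1}{\log q}\Big\rfloor.$$
Then $r,s\to\infty$ and $K'r/G\le\eta s$. Take $M=\lfloor q^{(1-2\eta)rs}\rfloor$ and the matrices of Lemma 6. We have
$$L\sim\frac{(1-2\eta)(1-3\eta)^2\,n^2C_1C_2}{(1-(1-\eta)\epsilon)K\kappa}.\tag{5}$$

Also fix a sequence of $\lceil3qr\ln q\rceil$ vectors in $\mathbb F_q^r$ of which every proper subspace contains at most a fraction $2/q$. A random sequence has this property with positive probability, by Chernoff's bound and a union bound over the fewer than $q^r$ hyperplanes.

*The linear test.* Alice draws $u$ uniformly from this sequence and sends its index together with $uA_m$. Bob draws a uniform $K'$-subset $S'\subseteq S$ and splits it into groups $T_1,\dots,T_G$ of size at most $\lceil K'/G\rceil$. For each $i$, he sends a uniform vector $v_i$ orthogonal to $V_{T_i}$. This costs at most $K'r\log q$. The test passes if $(u,uA_m)$ is orthogonal to some $v_i$.

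Every $m\in S'$ passes. Let
$$Z=\{m\notin S:V_m\subseteq V_{T_i}\text{ for some }i\}.$$
By Lemma 6, $|Z|\le K/\eta$. If $m\notin S\cup Z$, then $\{u:(u,uA_m)\in V_{T_i}\}$ is a proper subspace for every $i$. A vector outside $V_{T_i}$ is orthogonal to $v_i$ with probability $1/q$. Hence such an $m$ passes with probability at most $3G/q\le\lambda_2/4$.

*Deleting $Z$.* In addition, the senders run the scheme of Lemma 5 for the list $Z$, with list size bound $\lceil K/\eta\rceil$ and
$$\mu=\frac{\lambda_2}4,\qquad h=\Big\lceil\log\frac6{\eta\lambda_1}\Big\rceil=O(\sqrt\kappa),\qquad t=\Big\lceil\frac{c'JL}{\eta nC_1}\Big\rceil.$$
By (2), $J\le1+\log^*(4/\lambda_2)=o(\sqrt\kappa)$. For a large absolute constant $c'$, Alice sends at most $\eta nC_1+O(\kappa+\log^2n)$ further bits. By (5), $L/n\to\infty$, and Bob's further cost is
$$O(htK)=O(hJKL/n)=O(nhJ/\kappa)=o(n).$$

The decoder outputs $1$ if the linear test passes and the second scheme reports $m\notin Z$. A member of $S$ is rejected only if it is outside $S'$ or is wrongly reported to be in $Z$. This has probability at most $(1-\eta)\lambda_1+3\cdot2^{-h}\le(1-\eta/2)\lambda_1$. Given $S'$, a nonmember is accepted with probability at most $\lambda_2/4$, by the second scheme if it lies in $Z$, and by the linear test otherwise.

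*Transmission.* Apply Lemma 1 with $\gamma=\lambda_2/8$. The resulting code has lengths
$$a\le(1-2\eta)nC_1+o(n),\qquad b\le(1-3\eta)nC_2+o(n).$$
By (F1), both codewords can be transmitted with error $2^{-\Omega(n)}=o(\lambda_2)$. These two steps add at most $\lambda_2/2+o(\lambda_2)$ to each error. Since $\lambda_2=o(\lambda_1)$, the final errors are at most $(\lambda_1,\lambda_2)$. Letting $\eta\to0$ in (5) completes the proof. ∎

*Remark 2.* The second scheme may miss a member of $Z$ only with probability $\lambda_2/4$. If $K\ge1/\lambda_2$, a single level would require $h$ of order $\kappa$, and our bound on its cost would be of order $n$. The additional levels replace this factor $\kappa$ by $hJ=o(\kappa)$.

*Example 1.* Consider the channel of [3, Example 2], two parallel binary symmetric channels, each of capacity $C>0$. Let $K=\lceil\sqrt n\rceil$ and $\lambda_2=1/\log n$, and fix $\lambda_1\in(0,1)$. Transmitting both arguments allows $\log M=\Theta(\sqrt n)$. Testing each candidate with a bilinear test of error $\lambda_2/K$ allows $\Theta(n^{3/2}/\log n)$. By Theorem 3, the optimum is
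$$\log M^*\sim\frac{C^2\,n^{3/2}}{(1-\lambda_1)\log\log n}.$$

## IV. Conclusion

In the regime of Theorem 3, the performance of $K$-ID over parallel channels is determined by the product of the two capacities. Each candidate costs $(1-\epsilon)\log(1/\lambda_2)$, with no additional $\log K$, and channel coding can be done separately without loss in the leading term. Theorem 2 gives the corresponding tradeoff between codeword lengths, including very unequal ones.

We do not know whether the factor $\log^*K$ is necessary when no identification may be missed. The leading constant also remains open for fixed $\lambda_2$, and for $\lambda_1=\lambda_2$ with large $K$. Our codes are not explicit, and we have not treated multiple-access channels in which the two inputs interfere.
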